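\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Tragedy of the Commons for Selfish Users
of Heterogeneous $M/M/1$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finitely many users who split their jobs among parallel
$M/M/1$ servers, each user minimizing its own mean response time. Kishor
and Niyogi proved that a Nash equilibrium loads the servers before some
threshold in the speed order at least as heavily as the social optimum
does, loads the others at most as heavily, and uses no server that the
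optimum leaves idle. The threshold property also appears in earlier work
of Blocq and Orda. Both proofs first establish how the equilibrium delays
are ordered. We prove the full result, for arbitrary user and server
rates, without that step and without solving for either allocation. Two
inequalities show that a server carrying more than its optimal load is
strictly faster than a server carrying less, and the theorem follows.
\end{abstract}

\begin{keyword}
Resource allocation \sep Atomic splittable game \sep Nash equilibrium
\sep Tragedy of the commons \sep Price of anarchy
\end{keyword}

\end{frontmatter}

\section{Introduction}

Sharing servers of different speeds among independent users is a basic
task in distributed computing. A central dispatcher can divide the traffic
so as to minimize the overall mean response time. When every user routes
its own jobs, the system is instead described by a Nash equilibrium (NE)
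of a non-cooperative game. A user counts the delay that its traffic causes
to its own jobs but not the delay that it causes to others, so the
equilibrium need not be optimal.

Kishor and Niyogi~\cite{KN} describe the direction of this error for
parallel $M/M/1$ servers and call it a Tragedy of the Commons (ToC). List
the servers from fastest to slowest. Their main structural theorem
\cite[Theorem~5]{KN} says that the difference between the equilibrium load
and the optimal load is nonnegative up to some index and nonpositive from
there on. In particular, for every $r$, the $r$ fastest servers together
carry at least their optimal load.

The proofs of this statement that we know, in~\cite{KN} and in the earlier
paper of Blocq and Orda~\cite{BO}, begin with structural lemmas that sort
the servers by equilibrium delay and by further quantities. Only then do
they compare the equilibrium with the optimum. The purpose of this paper
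is to show that the comparison can be made directly.

\subsection{Our Contribution}

Call a server \emph{overloaded} if its equilibrium load exceeds its
optimal load, and \emph{underloaded} if the reverse holds. Take one server
of each kind. The optimality condition of the central dispatcher shows
that, at equilibrium, the overloaded server has the larger marginal social
cost. Adding up the equilibrium conditions of its users then shows that it
has the smaller delay. For an $M/M/1$ server,
\[
\text{service rate}=\frac{\text{marginal social cost}}{(\text{delay})^2},
\]
so the overloaded server is the faster one. The results are as follows.

\begin{itemize}
\item[$\triangleright$]
We prove the comparison just described (Lemma~\ref{lem:pair}) and deduce
the whole of \cite[Theorem~5]{KN}, together with the inclusion between the
sets of active servers (Theorem~\ref{thm:main}). The users may have
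arbitrary rates, and servers may be idle or have equal speeds. The proof
relies on no outside result.

\item[$\triangleright$]
We show that the same argument proves the threshold property in the more
general model of~\cite{BO}, where all servers have the same differentiable,
strictly decreasing, convex delay as a function of residual capacity
(Proposition~\ref{prop:general}).

\item[$\triangleright$]
As a supplement, we verify on explicit finite instances the known fact
that the Price of Anarchy (PoA) is unbounded when the numbers of users and
servers may grow (Proposition~\ref{prop:poa}).
\end{itemize}

The main theorem is not new, and the summation over users is taken
from~\cite{BO}. Our contribution is the shorter argument built around it.

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prelim}
defines the two models, and Section~\ref{sec:opt} derives their
first-order conditions. The main theorem is proved in
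Section~\ref{sec:toc}. Section~\ref{sec:poa} treats the PoA, and
Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

Bell and Stidham~\cite{BS} compared individual and social optimization for
infinitesimal customers choosing among unobservable queues. They showed
that such customers overload the most attractive servers. The game with
finitely many users who split their traffic was studied by Orda, Rom and
Shimkin~\cite{ORS}, who proved uniqueness and monotonicity properties of
its equilibrium on parallel links. Korilis, Lazar and Orda~\cite{KLO}
studied capacity allocation for this game.

The work closest to ours is that of Blocq and Orda~\cite{BO}. Their
Lemma~2.3 is the threshold property for delays that depend on residual
capacity, a class that includes $M/M/1$ servers. They first show that
delays are sorted by capacity, both at the optimum and at the equilibrium
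(their Lemma~2.2). They then suppose that a pair of links violates the
threshold property, exclude the case of an idle faster link, and order the
loads on the pair in both allocations. Finally, they sum the equilibrium
conditions over the users of the slower link and use the sorted delays to
reach a contradiction. Our inequalities \eqref{eq:A} and~\eqref{eq:B}
below correspond to their (15) and~(18).

Kishor and Niyogi~\cite{KN} take a different route. They solve the
centralized problem in closed form (their Theorem~4) and express the
equilibrium through one multiplier per user. They then prove that the
residual capacities are sorted (Lemma~3), that on active servers these
capacities divided by the square roots of the service rates are sorted in
the opposite order (Lemma~4), and that the active sets are nested
(Lemma~5). Their Theorem~5 is derived from these results.

Another line of work measures the size of the loss. For infinitesimal
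users, Haviv and Roughgarden~\cite{HR} showed that the PoA is at most the
number of servers used at the optimum, and that this is tight. For $n$
users, Ayesta, Brun and Prabhu~\cite{ABP} showed that the worst-case PoA
is of order $\sqrt n$. Doncel et al.~\cite{DABP} showed that, with two
classes of servers, the worst case arises when the slow servers are far
slower and far more numerous than the fast ones.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributed Allocation Model}

We use the model of~\cite{KN}. There are $m$ servers with rates
$\mu_1\ge\dots\ge\mu_m>0$ and $n$ users with arrival rates
$\phi_1,\dots,\phi_n>0$. The total rate $\Phi=\sum_i\phi_i$ is less than
$\sum_j\mu_j$. User $i$ sends load $y_{ij}\ge0$ to server $j$, where
$\sum_j y_{ij}=\phi_i$. (The routing fractions of~\cite{KN} are
$x_{ij}=y_{ij}/\phi_i$.) The load of server $j$ is
$\lambda_j=\sum_i y_{ij}$, and a profile is \emph{feasible} if
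$\lambda_j<\mu_j$ for all $j$. The delay at server $j$ is
$1/(\mu_j-\lambda_j)$, so the mean response time of user $i$ is
\[
\mathcal R_i=\frac1{\phi_i}\sum_{j=1}^m\frac{y_{ij}}{\mu_j-\lambda_j}.
\]

\begin{defn}
A feasible profile is a \emph{Nash equilibrium} if no user $i$ can lower
$\mathcal R_i$ by a feasible change of its own loads
$y_{i1},\dots,y_{im}$.
\end{defn}

From now on, $(y_{ij})$ is an arbitrary NE. We write $\lambda^d_j$ for its
loads and $d_j=\mu_j-\lambda^d_j>0$ for its residual capacities.

\subsection{Centralized Allocation Model}

A central dispatcher chooses loads $0\le\lambda_j<\mu_j$ with sum $\Phi$
so as to minimize
\[
C(\lambda)=\sum_{j=1}^m\frac{\lambda_j}{\mu_j-\lambda_j},
\]
which is $\Phi$ times the overall mean response time. We write $\lambda^s$
for a minimizer, the \emph{social optimum}. The \emph{marginal social
cost} of server $j$ is the derivative of the $j$th term of $C$,
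\[
M_j(z)=\frac{\mu_j}{(\mu_j-z)^2},\qquad 0\le z<\mu_j .
\]
It is strictly increasing in $z$.

Let $\mathcal K_d=\{j:\lambda_j^d>0\}$ and
$\mathcal K_s=\{j:\lambda_j^s>0\}$ be the two sets of active servers, of
sizes $k_d$ and $k_s$.

\section{Optimality Conditions in the Distributed and Centralized Models}
\label{sec:opt}

We need only the standard observation that moving a little load from one
server to another cannot help whoever controls that load.

\begin{fact}\label{fact:foc}
For any two distinct servers $j,k$ and any user $i$,
\begin{align}
y_{ik}>0&\quad\Longrightarrow\quad
\frac1{d_k}+\frac{y_{ik}}{d_k^2}\le\frac1{d_j}+\frac{y_{ij}}{d_j^2},
\label{eq:user}\\
\lambda_j^s>0&\quad\Longrightarrow\quad
M_j(\lambda_j^s)\le M_k(\lambda_k^s).
\label{eq:planner}
\end{align}
\end{fact}

\begin{proof}
If $y_{ik}>0$, user $i$ can feasibly move any sufficiently small load
$\varepsilon>0$ from $k$ to $j$. The two affected terms of
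$\phi_i\mathcal R_i$ become
\[
\frac{y_{ik}-\varepsilon}{d_k+\varepsilon}
+\frac{y_{ij}+\varepsilon}{d_j-\varepsilon}.
\]
The derivative at $\varepsilon=0$ must be nonnegative, which is
\eqref{eq:user}. If $\lambda_j^s>0$, the central dispatcher can likewise
move load from $j$ to $k$. This changes $C$ at rate
$M_k(\lambda_k^s)-M_j(\lambda_j^s)$, which gives \eqref{eq:planner}.
\end{proof}

\section{Inefficiency of the Equilibrium: Tragedy of the Commons}
\label{sec:toc}

We first compare one overloaded server with one underloaded server.

\begin{lemma}\label{lem:pair}
If $\lambda_k^d>\lambda_k^s$ and $\lambda_j^d<\lambda_j^s$, then
$\mu_k>\mu_j$.
\end{lemma}

\begin{proof}
Since $\lambda_j^s>0$, condition \eqref{eq:planner} gives
\begin{equation}\label{eq:A}
\frac{\mu_j}{d_j^2}=M_j(\lambda_j^d)<M_j(\lambda_j^s)
\le M_k(\lambda_k^s)<M_k(\lambda_k^d)=\frac{\mu_k}{d_k^2}.
\end{equation}
Since $\lambda_k^d>0$, server $k$ has $p\ge1$ users. Together they send
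$\mu_k-d_k$ to server $k$ and at most $\mu_j-d_j$ to server $j$. Summing
\eqref{eq:user} over them gives
\begin{equation}\label{eq:B}
\frac{p-1}{d_k}+\frac{\mu_k}{d_k^2}\le\frac{p-1}{d_j}+\frac{\mu_j}{d_j^2}.
\end{equation}
By \eqref{eq:A} and \eqref{eq:B}, $(p-1)/d_k<(p-1)/d_j$, so $d_j<d_k$.
Multiplying \eqref{eq:A} by $d_j^2<d_k^2$ gives $\mu_j<\mu_k$.
\end{proof}

The next statement contains Theorem~5 and Lemma~5 of~\cite{KN}.

\begin{thm}\label{thm:main}
For every NE there is an index $\ell\in\{1,\dots,k_s\}$ such that
\begin{enumerate}[label=(\roman*)]
\item $\lambda_j^d\ge\lambda_j^s$ for all $j<\ell$;
\item $\lambda_j^d\le\lambda_j^s$ for all $j\ge\ell$.
\end{enumerate}
Moreover, $\mathcal K_d\subseteq\mathcal K_s$, so that $k_d\le k_s$, and
\begin{equation}\label{eq:prefix}
\sum_{j=1}^r\lambda_j^d\ge\sum_{j=1}^r\lambda_j^s
\qquad\text{for } r=1,\dots,m.
\end{equation}
\end{thm}

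\begin{proof}
If $\lambda^d=\lambda^s$, take $\ell=1$. Otherwise some server is
underloaded, because both load vectors sum to $\Phi$. Let $\ell$ be the
first one. Then (i) holds by the choice of $\ell$, and (ii) holds by
Lemma~\ref{lem:pair}, because no server $j\ge\ell$ is faster than $\ell$.
The partial sums of $\lambda^d-\lambda^s$ therefore start at $0$, weakly
rise, weakly fall, and end at $0$. This proves \eqref{eq:prefix}.

If $\lambda_j^s>0=\lambda_k^s$, then \eqref{eq:planner} gives
$1/\mu_j<M_j(\lambda_j^s)\le1/\mu_k$, so $j<k$. Thus
$\mathcal K_s=\{1,\dots,k_s\}$. As $\lambda_\ell^s>\lambda_\ell^d\ge0$, we
have $\ell\le k_s$, and (ii) gives $\lambda_j^d=0$ for all $j>k_s$.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:pair} also forces $p\ge2$. Since an overloaded
server is always accompanied by an underloaded one, every overloaded
server is shared by at least two users.
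\end{remark}

\paragraph{Discussion on Theorem~\ref{thm:main}}
The saving lies in how \eqref{eq:B} is used. In~\cite{BO}, the order of
the two delays is an input to the summation step, so it has to be proved
beforehand. Here it is the output of that step, and the identity
$\mu_j=M_j(\lambda^d_j)\,d_j^2$ turns it into the order of the service
rates. This removes the sorting lemmas of~\cite{BO,KN} and the closed-form
optimum of~\cite{KN}. Lemma~\ref{lem:pair} also needs no separate case for
idle servers: an underloaded server is active at the optimum and an
overloaded server is active at the equilibrium, which is exactly what
Fact~\ref{fact:foc} requires. The inclusion
$\mathcal K_d\subseteq\mathcal K_s$, a step toward the theorem
in~\cite{KN}, becomes a consequence of it.

\subsection{Other Delay Functions}

The saving does not depend on restricting attention to $M/M/1$ servers.
In this subsection only, let server $j$ have a differentiable, strictly
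increasing, convex delay $D_j$ on $[0,\mu_j)$. User $i$ minimizes
$\sum_j y_{ij}D_j(\lambda_j)$, and the central dispatcher minimizes
$\sum_j\lambda_jD_j(\lambda_j)$.

\begin{prop}\label{prop:general}
Let $\lambda^d$ be the loads of an NE and $\lambda^s$ a social optimum of
this model. If $\lambda_k^d>\lambda_k^s$ and $\lambda_j^d<\lambda_j^s$,
then $D_k(\lambda_k^d)<D_j(\lambda_j^d)$. If, in addition, every delay has
the form $D_h(z)=T(\mu_h-z)$ for one function $T$, then $\mu_k>\mu_j$.
\end{prop}

\begin{proof}
The marginal social cost $M_h(z)=D_h(z)+zD_h'(z)$ is strictly increasing.
Evaluate all functions at the equilibrium loads. The first-order condition
of a user of $k$ is now $D_k+y_{ik}D_k'\le D_j+y_{ij}D_j'$, and
\eqref{eq:planner} is unchanged. So \eqref{eq:A} and \eqref{eq:B} become
\[
M_j<M_k,\qquad (p-1)D_k+M_k\le(p-1)D_j+M_j .
\]
Hence $D_k<D_j$, and subtracting this from $M_k>M_j$ gives
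$\lambda_k^dD_k'>\lambda_j^dD_j'$. In the second case $T$ is decreasing
and convex, so $D_k<D_j$ implies $d_k>d_j$ and $0\le D_k'\le D_j'$.
Therefore $\lambda_k^d>\lambda_j^d$, and
$\mu_k=d_k+\lambda_k^d>d_j+\lambda_j^d=\mu_j$.
\end{proof}

In the second case, taking $\ell$ to be the first underloaded server (or
$\ell=1$ if there is none) again gives (i) and (ii). This is the threshold
property of \cite[Lemma~2.3]{BO}.

\section{Size of the Inefficiency: Price of Anarchy}\label{sec:poa}

We return to $M/M/1$ servers. The PoA of an instance is the supremum of
$C(\lambda^d)/C(\lambda^s)$ over its equilibria. It is shown to be
unbounded in \cite[Theorem~7]{KN} by a double limit, and sharper bounds
are in~\cite{ABP}. The following direct check is independent of
Section~\ref{sec:toc}. It uses the familiar pattern of one fast server and
many slow ones~\cite{HR,DABP,KN}.

\begin{prop}\label{prop:poa}
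For every integer $q\ge1$, there is an instance with $q^2$ users and
$4q+1$ servers whose PoA exceeds $q/5$.
\end{prop}

\begin{proof}
Take $q^2$ users of rate $1$, one server of rate $q^2+1$, and $4q$ servers
of rate $1/2$. If everyone uses only the fast server, each user has cost
$1$ and $C=q^2$. A user who moves loads $z_j\in[0,1/2)$ to the slow
servers, with total $z\le1$, has cost
\[
\frac{1-z}{1+z}+\sum_j\frac{z_j}{1/2-z_j}\ge(1-2z)+2z=1.
\]
So this profile is an NE. Placing load $1/4$ on each slow server and the
rest on the fast server costs $4q+(q^2-q)/(q+1)<5q$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

For finitely many selfish users of parallel $M/M/1$ servers, the ToC
reduces to a comparison of two servers. At equilibrium, an overloaded
server has a larger marginal social cost and a smaller delay than an
underloaded one, and so it is faster. The threshold property, the
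cumulative load inequality and the inclusion of the active sets all follow
from this.

We have not treated the penalty mechanism of~\cite{KN}, whose effect on
the loads is established there for users with equal rates. It would be
interesting to know whether a similar comparison of two servers describes
that effect for unequal rates.

\end{document}
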